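# Convex Control Closure Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control closure certificates (C³s) give sufficient conditions for a controller to enforce an ω-regular specification. These conditions are not convex, and we show that the convex relaxation used to compute them can be infeasible at every degree for a scalar system that is easy to control. This paper gives conditions that are linear in the unknown functions and admit a converse. They apply to parity specifications for discrete-time systems with compact state sets and adversarial disturbances. At resolution $\gamma$, every solution yields a controller that tolerates state perturbations of size $\gamma/2$. Conversely, if the dynamics are Lipschitz, the inputs are sampled finely enough, and some controller tolerates perturbations of size $3\gamma$, then a polynomial solution exists. For a fixed polynomial system on compact basic semialgebraic sets and a fixed specification, such a solution is a feasible point of one semidefinite program of size polynomial in $1/\gamma$. With additional controller memory, the exponent is independent of the specification. The program contains exponentially large constants, and our results concern its size and feasibility, not its numerical solution.

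## 1 Introduction

We give a sound and robustly complete convex formulation of controller synthesis for ω-regular specifications. Our starting point is the control closure certificate of Murali, Oumer and Zamani [1]. It consists of a transition invariant, which overapproximates the pairs of states joined by a trajectory, together with ranking functions. Their main result [1, Theorem 6] states that such functions imply the existence of a controller under which one set is visited finitely often and another infinitely often. Parity specifications are handled by trying several such pairs of sets. No converse is given.

**Convexity and control.** A control certificate must assert that *some* input is good at each state, and that the invariant is closed under the good inputs. Neither requirement is convex. To obtain a sum-of-squares (SOS) program, [1] replaces the choice of input by an average and the implications by inequalities with fixed multipliers. These replacements can remove every solution (Lemma 1). We ask whether some convex formulation avoids this loss.

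**Weights in place of ranking functions.** We attach a signed weight to each priority and require a potential to change by the corresponding factor at each step. On an exponential scale, an average over inputs is a good approximation of their maximum. Two difficulties arise on a continuous state set. A polynomial cannot vanish on an open set of losing states without vanishing everywhere, so the inequalities need an additive slack. Moreover, weights capture the parity condition only on short cycles. We address both by imposing the inequalities on small neighborhoods. A pigeonhole argument then shows that the slack cannot accumulate and that only short cycles matter.

**Our Contributions.**

- We define convex C³s by three families of linear inequalities. They are sound for every parity specification, in the presence of disturbances and with no regularity assumption on the dynamics (Theorem 1).
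- For Lipschitz dynamics and sufficiently fine input samples, we prove that realizability with margin $3\gamma$ implies a polynomial certificate, with an explicit degree bound (Theorem 2).
- For polynomial systems on compact basic semialgebraic sets, we prove that SOS proofs of degree polynomial in $1/\gamma$ suffice (Theorem 3). Feasibility of the resulting programs characterizes robust realizability (Corollary 1). With extra memory, the exponent in their size depends only on the system (Corollary 2).

A convex C³ always implies a positive robustness margin. Our conditions therefore do not cover specifications that are realizable only with margin zero.

**Related works.** Closure certificates [2] are functional versions of transition invariants [3]. The later variants [4, 5] enlarge the class of certificates available for verification. Ranking certificates for temporal properties and games appear in [6, 7, 8], and complete supermartingale rules for stochastic models in [9]. For reach-avoid properties, Xue gives necessary and sufficient conditions for controlled deterministic systems [10] and a complete SOS method for stochastic verification [11]. Density functions [12] make stabilization convex. Averaging over inputs is used in [1] and, for reach-avoid synthesis, in [13]. Robust completeness itself is known for synthesis by abstraction or set iteration [14, 15]. To our knowledge, it has not been obtained for ω-regular synthesis by a convex certificate program.

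Two of our ingredients come from finite games. The weights are those of the reduction from parity to mean-payoff games [16]. Schewe [17] exponentiated such weights to turn finite games into linear programs. Our contribution is to make this idea sound on continuous state sets, complete for polynomials, and provable by sums of squares of polynomial degree.

## 2 Preliminaries

We write $|\cdot|$ for the maximum norm and $\operatorname{dist}$ for the associated distance.

### 2.1 Discrete-time Control Systems

A control system is a tuple $\mathfrak S=(\mathcal X,\mathcal X_0,U,D,f)$. The state set $\mathcal X\subseteq[-1,1]^n$, the input set $U$ and the disturbance set $D$ are nonempty compact subsets of Euclidean spaces. The initial set is $\mathcal X_0\subseteq\mathcal X$, and the dynamics are $f:\mathcal X\times U\times D\to\mathcal X$.

Labels from a finite alphabet $\Sigma$ are given by sets $\mathcal X_\sigma\subseteq \mathcal X$ that cover $\mathcal X$. Where they overlap, the environment chooses the letter and the controller observes it. The setting of [1] is the case where $D$ is a singleton and the label sets are disjoint.

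### 2.2 Parity Automata

A deterministic parity automaton (DPA) is a tuple $\mathcal A=(\Sigma,Q,q_0,\delta,Acc)$ with $\delta:Q\times\Sigma\to Q$ and priorities $Acc:Q\to\{1,\dots,c\}$. A sequence of states is accepting if the least priority occurring infinitely often is even. Every ω-regular language has a DPA. The objective of [1, Theorem 6] needs three priorities.

We use positional determinacy [18]. In a parity game with finitely many priorities, on an arena of any size, each player has a single positional strategy that wins from every position from which that player can win.

### 2.3 Problem Statement

For $\varepsilon\ge0$, an *$\varepsilon$-run* starts with $z_0\in\mathcal X_0$ and the automaton state $q_0$. At step $i$:

1. The environment picks $\sigma_i$ and $x_i\in\mathcal X_{\sigma_i}$ with $|x_i-z_i|\le\varepsilon$. The automaton moves to $q_{i+1}=\delta(q_i,\sigma_i)$.
2. The controller picks $u_i\in U$.
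3. The environment picks $d_i\in D$, and $z_{i+1}=f(x_i,u_i,d_i)$.

The specification is *realizable with margin $\varepsilon$* if some controller, which may use the entire past, makes every $\varepsilon$-run accepting. It is *robustly realizable* if this holds for some $\varepsilon>0$. The $0$-runs are the ordinary trajectories. We seek a convex program whose feasible points yield controllers and which is feasible on all robustly realizable instances.

## 3 Convex Control Closure Certificates

Throughout, $U_d=\{v_1,\dots,v_m\}\subseteq U$ is a nonempty finite set of inputs.

### 3.1 Averaging with Fixed Multipliers

To show that a set $\mathcal X_{VF}$ is visited finitely often, the SOS program of [1, Section 4] fixes positive constants $\mu_t,\tau_1,\dots,\tau_4,\xi$. It searches for $\mathcal T$ and $\mathcal Z$ such that, for all $x,y\in\mathcal X$, $u\in U$, $x_0\in\mathcal X_0$ and $z,z'\in\mathcal X_{VF}$,

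$$\sum_t\mu_t\mathcal T(x,f(x,v_t))\ge0,\tag{1}$$

$$\mathcal T(x,y)\ge\tau_1\mathcal T(f(x,u),y)+\tau_2\mathcal T(x,f(x,u)),\tag{2}$$

$$\mathcal Z(z)-\mathcal Z(z')\ge\tau_3\mathcal T(x_0,z)+\tau_4\mathcal T(z,z')+\xi.\tag{3}$$

**Lemma 1.** *Let $f(x,u)=u(3x-x^3)/2$, $U=\{-1,1\}$, $\mathcal X_0=\{-1\}$, $1\in\mathcal X$ and $-1\in\mathcal X_{VF}$. For every choice of $U_d$ and of the constants, no functions satisfy (1)–(3).*

The proof is in Appendix A. The controller $u=\operatorname{sign}x$ robustly keeps this system at positive states after one step (Section 5).

Separately, the counter conditions of [1, Theorems 5 and 6] need a repair as printed (Appendix C). We do not use those theorems.

### 3.2 Convex C³s for Parity Specifications

Fix a resolution $\gamma\in(0,1]$. Divide $[-2,2]^n$ into $\lceil8/\gamma\rceil^n$ congruent closed cubes, called *cells*. Each has diameter at most $\gamma/2$. A *node* is a pair $(C,q)$ of a cell and an automaton state, and its priority is $Acc(q)$. The cells serve only in the proofs: the certificate conditions depend on them through the number of nodes,
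$$N=|Q|\,\lceil8/\gamma\rceil^n .$$
For a state $q$ of priority $p$, put
$$w(q)=2(-1)^{p+1}(2N)^{c-p},\qquad B=2(2N)^{c-1}+1,$$
$$\Lambda=(4m)^4,\qquad\lambda_q=\Lambda^{w(q)},\qquad\eta=\Lambda^{-NB}.$$
Note that $|w(q)|\le B-1$.

**Lemma 2.** *Consider a nonempty list of at most $N$ automaton states, with least priority $p$. If $p$ is odd, then $\sum(w(q)-1)>0$ over the list. If $p$ is even, then $\sum(w(q)+1)<0$.*

*Proof.* If $p=c$, every weight equals $2(-1)^{p+1}$ and the claim is immediate. Otherwise let $b=2(2N)^{c-p-1}\ge2$. States of priority $p$ have weight $(-1)^{p+1}2Nb$, and all others have weight at most $b$ in absolute value. Hence $(-1)^{p+1}\sum w(q)\ge2Nb-(N-1)b>N$. ∎

**Definition 1.** *Functions $\mathcal V_q:\mathbb R^n\to\mathbb R$ and $\mathcal W_{q,t}:\mathcal X\to\mathbb R$, for $q\in Q$ and $1\le t\le m$, form a convex C³ at resolution $\gamma$ if*

$$\mathcal V_{q_0}(x)\ge1\qquad\text{for all }x\in\mathcal X_0,\tag{4}$$

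$$\mathcal V_q(f(x,v_t,d))\ge\mathcal W_{q,t}(x)\qquad\text{for all }q,\ t,\ x\in\mathcal X,\ d\in D,\tag{5}$$

*and, for all $q\in Q$, $\sigma\in\Sigma$, $x\in\mathcal X_\sigma$ and $e\in[-1,1]^n$,*

$$\frac1m\sum_{t=1}^m\mathcal W_{\delta(q,\sigma),t}(x)+\eta\ \ge\ \lambda_q\mathcal V_q(x+\gamma e).\tag{6}$$

These conditions are linear in the unknowns and contain no existential quantifier or implication. The associated controller allows every input that is at least as good as the average:
$$\kappa(x,q)=\Big\{v_t:\ \mathcal W_{q,t}(x)\ge\frac1m\sum_{t'}\mathcal W_{q,t'}(x)\Big\}.$$
This set is never empty. At step $i$ one may apply any $u_i\in\kappa(x_i,q_{i+1})$, so the automaton state is the only memory.

In the language of [1], we restrict the two-point function to the separable form
$$\mathcal T((y,q),(z,q'))=\mathcal V_{q'}(z)-\lambda_q\mathcal V_q(y)+\eta .$$
Conditions (5) and (6) make $\mathcal T$ nonnegative on controlled steps. No closure condition has to be imposed, because the resulting bounds can be multiplied along a path.

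**Theorem 1.** *Consider a control system $\mathfrak S$ and a DPA $\mathcal A$. For every convex C³ at resolution $\gamma$, all $(\gamma/2)$-runs under $\kappa$ are accepting.*

*Proof.* Fix such a run. Choose a cell $C_i\ni z_i$ for each $i$, put $s_i=(C_i,q_i)$, and define $M(C,q)=\sup_{y\in C}\mathcal V_q(y)$.

Every $y\in C_i$ satisfies $|y-x_i|\le\gamma$. Apply (6), then the definition of $\kappa$, then (5). This gives
$$\lambda_{q_i}M(s_i)\le\mathcal V_{q_{i+1}}(z_{i+1})+\eta\le M(s_{i+1})+\eta.\tag{7}$$
In particular every $M(s_i)$ is finite.

Let $\Gamma$ be the graph with vertices $s_i$ and edges $(s_i,s_{i+1})$. It has at most $N$ vertices. Consider an edge from $s=(C,q)$ to $s'$, and suppose that $M(s)\ge\Lambda^{-(N-1)B}$. Then $\lambda_qM(s)\ge\Lambda\eta\ge2\eta$, so (7) yields
$$M(s')\ge\tfrac12\lambda_qM(s)\ge\Lambda^{w(q)-1}M(s)\ge\Lambda^{-B}M(s).\tag{8}$$
By (4), $M(s_0)\ge1$. By induction, a vertex at distance $j\le N-1$ from $s_0$ has $M\ge\Lambda^{-jB}$. Every vertex is at such a distance. Hence $M$ is positive on $\Gamma$, and (8) holds on every edge.

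Multiplying (8) around a simple cycle gives $\sum(w(q)-1)\le0$. By Lemma 2, the least priority on that cycle is even.

Now suppose that the least priority $p$ seen infinitely often is odd. Some vertex $s$ of priority $p$ recurs infinitely often. Between two sufficiently late visits to $s$, all priorities are at least $p$. This closed walk contains a simple cycle through $s$, whose least priority is $p$. This is a contradiction. ∎

### 3.3 Completeness of Convex C³s

Put $H=(N+3)B$, so that $H\le3(2N)^c$.

**Theorem 2.** *Suppose that $f$ is continuous and, for some $L\ge1$,*
$$|f(x,u,d)-f(x',u',d)|\le L\max(|x-x'|,|u-u'|).$$
*Suppose that every $u\in U$ is within $\gamma/(2L)$ of $U_d$. If the specification is realizable with margin $3\gamma$, then there is a convex C³ at resolution $\gamma$ consisting of polynomials of degree*
$$O\big(L\gamma^{-1}H\log\Lambda\,\log(LH/\gamma)\big).$$
*The implied constant depends only on $n$.*

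One can always take $m=O((L/\gamma)^{\dim U})$, where $\dim U$ is the dimension of the ambient input space. For a fixed system and automaton, the degree is then $O(\gamma^{-nc-1}\log^2(2/\gamma))$.

The proof uses two lemmas. The first extracts a potential from an arbitrary robust controller.

**Lemma 3.** *Suppose the specification is realizable with margin $3\gamma$. Then there are a map $\pi:\mathcal X\times Q\to U$ and a directed graph on a set $\mathrm{Win}$ of nodes with the following properties.*

1. *If $\operatorname{dist}(z,C)\le\gamma$ for some $z\in\mathcal X_0$, then $(C,q_0)\in\mathrm{Win}$.*
2. *Let $(C,q)\in\mathrm{Win}$, $x\in\mathcal X_\sigma$, $\operatorname{dist}(x,C)\le3\gamma/2$ and $q'=\delta(q,\sigma)$. If $\operatorname{dist}(f(x,\pi(x,q'),d),C')\le\gamma$ for some $d\in D$, then $(C',q')\in\mathrm{Win}$, and it is a successor of $(C,q)$.*
3. *The least priority on every cycle is even.*
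4. *There is $\rho:\mathrm{Win}\to[B,NB]$ with $\rho(s')\ge\rho(s)+w(q)+1$ for every edge from $s=(C,q)$ to $s'$.*

*Proof.* Consider the following parity game. At a node $(C,q)$, the environment picks $\sigma$ and $x\in\mathcal X_\sigma$ with $\operatorname{dist}(x,C)\le3\gamma/2$. It loses if there is no such choice. At the position $(x,q')$, where $q'=\delta(q,\sigma)$, the controller picks $u\in U$. The environment then picks $d$ and a cell $C'$ within $\gamma$ of $f(x,u,d)$, and play continues at $(C',q')$. Intermediate positions have priority $c$.

Let $\mathrm{Win}$ be the set of nodes won by the controller, and let $\pi$ be a positional strategy winning from all of them. Join two nodes of $\mathrm{Win}$ if one round consistent with $\pi$ leads from the first to the second. Property 2 follows. So does property 3, because the environment could repeat any cycle forever.

For property 1, consider a play from $(C,q_0)$. Put $z_0=z$ and $z_{i+1}=f(x_i,u_i,d_i)$. The $i$-th cell is within $\gamma$ of $z_i$ and within $3\gamma/2$ of $x_i$, so $|x_i-z_i|\le3\gamma$. Every infinite play is therefore a $3\gamma$-run, and the given controller wins.

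For property 4, give each edge leaving $(C,q)$ the weight $w(q)+1$. By Lemma 2, all simple cycles have negative weight. The largest weight of a finite, possibly empty, path from $s$ is thus attained on a simple path and lies in $[0,(N-1)B]$. Let $\rho(s)$ be $NB$ minus this weight. Prepending an edge to a path proves the inequality. ∎

The second lemma is a standard approximation argument with a Chebyshev kernel, proved in Appendix B.

**Lemma 4.** *Fix $n$ and $R\ge1$. Let $g:\mathbb R^n\to[0,2]$ be Borel measurable, and let $r,\zeta\in(0,1/2]$. There is a polynomial $P$ of degree $O(r^{-1}\log(1/(r\zeta)))$ such that*
$$\inf_{|z-y|\le r}g(z)\le P(y)\le\sup_{|z-y|\le r}g(z)+\zeta\qquad\text{for all }y\in[-R,R]^n.$$

*Proof of Theorem 2.* We first build polynomials with values between $1/2$ and $2$, and then raise them to a high power.

*Step 1: step functions.* Take $\pi$ and $\rho$ from Lemma 3, and set $\rho=-(N+1)B$ on the nodes outside $\mathrm{Win}$. Let $g_q(y)$ be the largest value of $\rho(C,q)$ over the cells containing $y$, or $-(N+1)B$ if there is no such cell. With $r=\gamma/(4L)$, define
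$$h_{q,t}(x)=\min\big\{\rho(C,q):\ \operatorname{dist}(f(x',v_t,d),C)\le\gamma/2\text{ for some }d\in D,\ x'\in\mathcal X,\ |x'-x|\le r\big\},$$
where the empty minimum is $NB$. Both functions are Borel. For $h_{q,t}$, compactness and continuity show that the sublevel sets are closed.

*Step 2: polynomials.* Put
$$k=H\lceil\log_2\Lambda\rceil,\qquad\theta=\Lambda^{1/(2k)},\qquad\zeta=(\theta^{1/8}-1)/2 .$$
Then $1/(4H)\le\log_2\theta\le1/(2H)$. Hence $\theta^j\in[1/2,2]$ for $|j|\le H$, and $1/\zeta=O(H)$.

Fix $R\ge2$; the value $R=2$ suffices for this theorem. Apply Lemma 4 with tolerance $\zeta$ to $\theta^{g_q}$ with radius $\gamma/2$, and to $\theta^{h_{q,t}}$ with radius $r$. Call the results $P_q$ and $P_{q,t}$. Their degrees are $O(L\gamma^{-1}\log(LH/\gamma))$.

We have $v+\zeta\le\theta^{1/8}v$ for $v\ge1/2$. Therefore, on $[-R,R]^n$,
$$\inf_{|z-y|\le\gamma/2}g_q(z)\le\log_\theta P_q(y)\le\sup_{|z-y|\le\gamma/2}g_q(z)+\tfrac18.\tag{9}$$
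The same bounds hold for $P_{q,t}$, with $h_{q,t}$ in place of $g_q$ and radius $r$.

*Step 3: three estimates.* For $y\in\mathcal X$, let $\rho_q^-(y)$ be the least $\rho(C,q)$ over the cells within $\gamma/2$ of $y$. By (9), $\log_\theta P_q(y)\ge\rho_q^-(y)$.

(a) For $x\in\mathcal X_0$, property 1 gives $\log_\theta P_{q_0}(x)\ge B\ge1$.

(b) Let $x\in\mathcal X$ and $z=f(x,v_t,d)$. If $|x''-x|\le r$, then taking $x'=x$ in the definition shows $h_{q,t}(x'')\le\rho_q^-(z)$. Hence
$$\log_\theta P_{q,t}(x)\le\log_\theta P_q(z)+\tfrac18 .$$

(c) Let $x\in\mathcal X_\sigma$, $|y-x|\le\gamma$ and $q'=\delta(q,\sigma)$. We claim that
$$\max\Big(-NB,\ \max_t\log_\theta P_{q',t}(x)\Big)\ \ge\ w(q)+\log_\theta P_q(y)+\tfrac78 .$$
If the supremum in (9) is $-(N+1)B$, this follows from $w(q)\le B-1$.

Otherwise the supremum equals $\rho(C,q)$ for some $(C,q)\in\mathrm{Win}$ with $\operatorname{dist}(x,C)\le3\gamma/2$. Choose $v_t$ within $\gamma/(2L)$ of $u=\pi(x,q')$, and let $|x''-x|\le r$. The minimum defining $h_{q',t}(x'')$ is over a nonempty set. Each cell $C'$ occurring in it is within $\gamma/2$ of some $f(x',v_t,d)$ with $|x'-x|\le\gamma/(2L)$. By the Lipschitz bound, $C'$ is within $\gamma$ of $f(x,u,d)$. Properties 2 and 4 give $\rho(C',q')\ge\rho(C,q)+w(q)+1$. Thus $\log_\theta P_{q',t}(x)\ge\rho(C,q)+w(q)+1$, and the claim follows from (9).

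*Step 4: powers.* Define
$$\mathcal V_q=P_q^{2k},\qquad\mathcal W_{q,t}=(\theta^{-1/2}P_{q,t})^{2k}.$$
Associate positive functions $a$ and $b_j$ with each condition as follows.

| Condition | $a$ | $b_j$ |
|---|---|---|
| (4) | $1$ | $P_{q_0}(x)$ |
| (5) | $\theta^{-1/2}P_{q,t}(x)$ | $P_q(f(x,v_t,d))$ |
| (6) | $\theta^{w(q)}P_q(x+\gamma e)$ | $\theta^{-NB}$, and $\theta^{-1/2}P_{\delta(q,\sigma),t}(x)$ for $1\le t\le m$ |

By (a)–(c), on the domain of each condition,
$$\max_jb_j\ge\theta^{3/8}a.\tag{10}$$
Since $(\theta^{3/8})^{2k}=\Lambda^{3/8}\ge m$, we obtain
$$\sum_jb_j^{2k}-m\,a^{2k}\ge0.\tag{11}$$
Adding $(m-1)a^{2k}$ to (11) gives (4) and (5). Dividing (11) by $m$ and adding $(1-1/m)\eta$ gives (6). The degrees are $2k$ times those in Step 2, as claimed. ∎

## 4 Computation of Convex C³s

**Assumption P.** The map $f$ is polynomial. The sets $\mathcal X$, $\mathcal X_0$, $D$ and $\mathcal X_\sigma$ are nonempty, compact, and defined by finitely many non-strict polynomial inequalities.

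Under this assumption $f$ has a Lipschitz constant $L\ge1$ as in Theorem 2. Label sets that are finite unions of such sets can be handled by duplicating letters.

Conditions (4)–(6) have domains $\mathcal X_0$, $\mathcal X\times D$ and $\mathcal X_\sigma\times[-1,1]^n$, none of which depends on $\gamma$ or $\mathcal A$. Write each domain as $K=\{z\in\mathbb R^\nu:\chi_i(z)\ge0\text{ for all }i\}$, and include a redundant constraint $R_0^2-\sum_i z_i^2\ge0$. Let $\mathcal Q_\ell(K)$ be the set of polynomials $s_0+\sum_is_i\chi_i$ in which every $s_i$ is SOS and every summand has degree at most $\ell$.

The program $\mathrm{SDP}(\gamma,U_d,\ell)$ asks for polynomials $\mathcal V_q,\mathcal W_{q,t}$ of degree at most $\ell$ such that, in each of (4)–(6), the left side minus the right side belongs to $\mathcal Q_\ell(K)$. It is a semidefinite program. Its *size* is the number of scalar unknowns and constraints.

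We use the effective Putinar theorem of Baldi and Mourrain [19, Theorem 1.7]. After rescaling, and adding a dummy variable if $\nu=1$, it gives the following.

> There is a constant $E_0$, depending only on the description of $K$, with this property. If a polynomial has degree at most $\Delta\ge1$, has absolute value at most $1$ on $[-R_0,R_0]^\nu$, and is at least $\alpha\in(0,1]$ on $K$, then it lies in $\mathcal Q_\ell(K)$ for every $\ell\ge(2\Delta/\alpha)^{E_0}$.

Applied directly to (11), this would give only an exponential bound, because the terms range over exponentially many orders of magnitude. The next lemma applies it before taking powers.

**Lemma 5.** *Let $a,b_0,\dots,b_m$ be polynomials of degree at most $\Delta\ge1$, with absolute value at most $2$ on $[-R_0,R_0]^\nu$. Suppose that $\max_jb_j^2\ge a^2+\beta$ on $K$, where $0<\beta\le1$. Then, for every $k\ge1$,*
$$\sum_jb_j^{2k}-\tfrac14a^{2k}\in\mathcal Q_\ell(K)\qquad\text{whenever }\ell\ge2k\Delta+\big((m+2)\Delta/\beta\big)^{E_1}.$$
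*Here $E_1$ depends only on the description of $K$.*

*Proof.* Put $t_j=b_j^2-a^2$, which lies in $[-4,4]$ on the cube. Apply Lemma 4 in one variable to $\frac34\mathbf 1_{[\beta/2,\infty)}$, with $R=4$, $r=\beta/4$ and $\zeta=\beta/(16(m+1))$. Let $\psi$ be the square of the resulting polynomial. Then

- $0\le\psi\le3/4$ on $[-4,4]$,
- $\psi\ge9/16$ on $[\beta,4]$, and
- $\psi\le\zeta$ on $[-4,0]$.

Each $s_j=\psi(t_j)$ is a square. At every point of $K$ some $t_j$ is at least $\beta$, so on $K$
$$1-s_j\ge\tfrac14,\qquad\sum_js_j-\tfrac14\ge\tfrac14,\qquad\sum_js_jt_j\ge\tfrac9{16}\beta-4(m+1)\zeta\ge\tfrac\beta4 .$$
The left sides have absolute value at most $4(m+1)$ on the cube, and their degrees are polynomial in $\Delta$, $m$ and $1/\beta$. By the effective Putinar theorem, they lie in $\mathcal Q_{\ell_0}(K)$ for some $\ell_0\le((m+2)\Delta/\beta)^{E_1}$. We may take $\ell_0\ge\deg s_j$.

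The polynomial
$$S_j=b_j^{2k}-a^{2k}-k\,a^{2k-2}t_j=t_j^2\sum_{i=0}^{k-2}(i+1)\,a^{2i}\,b_j^{2(k-2-i)}$$
is SOS. Finally,
$$\sum_jb_j^{2k}-\tfrac14a^{2k}=\sum_j(1-s_j)b_j^{2k}+\sum_js_jS_j+k\,a^{2k-2}\sum_js_jt_j+\Big(\sum_js_j-\tfrac14\Big)a^{2k}.$$
Each term is an element of $\mathcal Q_{\ell_0}(K)$ multiplied by an SOS of degree at most $2k\Delta$. ∎

**Theorem 3.** *Under Assumption P, there is a constant $E$, depending only on the system, the label sets and their descriptions, such that the following hold for every DPA and every $\gamma\in(0,1]$.*

1. *Every feasible point of $\mathrm{SDP}(\gamma,U_d,\ell)$ yields a controller that realizes the specification with margin $\gamma/2$.*
2. *Suppose every input is within $\gamma/(2L)$ of $U_d$ and the specification is realizable with margin $3\gamma$. Then $\mathrm{SDP}(\gamma,U_d,\ell)$ is feasible for all $\ell\ge(mH/\gamma)^E$.*

*With $m=O((L/\gamma)^{\dim U})$ and the least such $\ell$, the program has size $(2|Q|/\gamma)^{O(c)}$. The constants $\lambda_q$ and $\eta$ have $O(H\log\Lambda)$ bits.*

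*Proof.* Elements of $\mathcal Q_\ell(K)$ are nonnegative on $K$, so part 1 follows from Theorem 1.

For part 2, run the construction of Theorem 2 with a larger $R$. Choose it so that $x$, $x+\gamma e$ and $f(x,u,d)$ lie in $[-R,R]^n$ whenever $x,e,d$ range over the relevant cubes of radius $R_0$ and $u\in U$. This $R$ depends only on the system.

The functions $a$ and $b_j$ in Step 4 are now polynomials of degree $O(\gamma^{-1}\log(H/\gamma))$. Put $\tilde a=\theta^{1/4}a$. By (9), the logarithms of $\tilde a$ and $b_j$ to base $\theta$ lie in $[-H,H]$ on the cubes. So these polynomials take values in $[1/2,2]$ there. By (10), on $K$,
$$\max_jb_j^2-\tilde a^2\ge(\theta^{1/4}-1)/4\ge1/(100H).$$
Apply Lemma 5 to $\tilde a$ and the $b_j$. Since $\frac14\tilde a^{2k}=\frac14\Lambda^{1/4}a^{2k}=m\,a^{2k}$, the left side of (11) belongs to $\mathcal Q_\ell(K)$ with $\ell$ polynomial in $m$, $H$ and $1/\gamma$. The passage from (11) to (4)–(6) only rescales and adds squares, so it preserves membership.

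There are $1+|Q|(m+|\Sigma|)$ membership constraints, each in a fixed number of variables. The size bound follows from $H\le3(2N)^c$. ∎

**Corollary 1.** *Under Assumption P, a parity specification is robustly realizable if and only if $\mathrm{SDP}(\gamma,U_d,\ell)$ is feasible for some $\gamma$, $U_d$ and $\ell$.*

This is immediate from Theorem 3.

To remove $c$ from the exponent we use separating automata [20, 21]. For all $N$ and $c$ there is a deterministic safety automaton over $\{1,\dots,c\}$, with $N^{O(1)}2^{O(c)}$ states, that has two properties. It accepts only sequences satisfying the parity condition. It also accepts the priority sequence of every infinite path in any graph with at most $N$ vertices whose cycles all have even least priority.

**Corollary 2.** *Under Assumption P, for each DPA $\mathcal A$ and $\gamma\le1/2$ there is a semidefinite program of size $(2^c|Q|/\gamma)^{O(1)}$, where the exponent does not depend on $\mathcal A$, with the following properties. It is feasible if $\mathcal A$ is realizable with margin $6\gamma$. Each feasible point yields a finite-memory controller realizing $\mathcal A$ with margin $\gamma/2$.*

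*Proof.* Take the separating automaton for the number of nodes at resolution $2\gamma$. Let $\mathcal A'$ be its product with $\mathcal A$, in which it reads the priorities of $\mathcal A$. Give priority $1$ to the product states containing its rejecting sink, and priority $2$ to all others. Every word accepted by $\mathcal A'$ is accepted by $\mathcal A$.

Suppose $\mathcal A$ is realizable with margin $6\gamma$, and apply Lemma 3 at resolution $2\gamma$. Consider a $3\gamma$-run under $\pi$, and choose cells $C_i\ni z_i$ at that resolution. By properties 1 and 2, the nodes $(C_i,q_i)$ form a path in the graph of the lemma. By property 3, the separating automaton accepts its priorities. Thus $\mathcal A'$ is realizable with margin $3\gamma$. Apply Theorem 3 to $\mathcal A'$, which has two priorities. ∎

## 5 Case Studies

We treat two versions of the system in Lemma 1 by hand. In both, $U_d=U=\{-1,1\}$ and $\mathcal X_0=\{-1\}$. The letters are $-$ and $+$, and they label the nonpositive and nonnegative states.

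The specification is that eventually only $+$ is read. Its DPA has states $q_0,q_-,q_+$, with $\delta(q,\pm)=q_\pm$ and priorities $1,1,2$ respectively. We write $\mathcal V_\pm$ for $\mathcal V_{q_\pm}$. The multiplier is $\lambda=\Lambda^{4N}$ for priority $1$ and $\Lambda^{-2}$ for priority $2$.

### 5.1 An Affine Certificate

Let $\mathcal X=[-1,-\frac12]\cup[\frac12,1]$ and $\gamma=1/8$. Take $\mathcal W_{q,t}(x)=\mathcal V_q(f(x,v_t))$, with
$$\mathcal V_{q_0}=1,\qquad\mathcal V_-(y)=\lambda(4y+1),\qquad\mathcal V_+(y)=6\lambda^2(4y+1).$$
Conditions (4) and (5) hold. The two successors of $x$ are opposite numbers, so the average in (6) is $\lambda$ for $x<0$ and $6\lambda^2$ for $x>0$. Hence (6) holds for $q_0$.

For $x<0$ we have $4(x+\gamma e)+1<0$, and for $x>0$ we have $4(x+\gamma e)+1\le11/2$. Hence (6) holds for $q_\pm$ as well. The resulting controller is $u=\operatorname{sign}x$. Thus affine functions $\mathcal V_q$ suffice for a system on which (1)–(3) have no solution at all.

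### 5.2 The Slack Is Necessary

Let $\mathcal X=[-1,1]$. If $|x|\ge1/2$, then $u=\operatorname{sign}x$ gives $f(x,u)\ge11/16$. The specification is therefore realizable with margin $1/8$, and Theorem 2 provides a polynomial certificate for $\gamma=1/24$.

If $\eta$ is replaced by $0$, there is no polynomial certificate at any resolution. To see this, use (5) and (6) at the fixed point $x=0$.

- The letter $-$ gives $\lambda\mathcal V_-(0)\le\mathcal V_-(0)$, so $\mathcal V_-(0)\le0$. It then gives $\mathcal V_+\le0$ on $[-\gamma,\gamma]$.
- The letter $+$ gives $\Lambda^{-2}\mathcal V_+(0)\le\mathcal V_+(0)$, so $\mathcal V_+(0)=0$.

For small $x>0$, take $x+\gamma e=0$ in (6). This gives $\mathcal V_+(f(x,1))+\mathcal V_+(-f(x,1))\ge0$. So $\mathcal V_+$ vanishes near $0$, and hence everywhere. But an accepting run visits $q_+$, and the proof of Theorem 1 shows that $M$ is positive at every visited node. This is a contradiction.

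## 6 Conclusion

We showed that robust realizability of a parity specification by a Lipschitz system is characterized by linear inequalities on polynomials. Under Assumption P, one semidefinite program of size polynomial in the inverse margin suffices. The multipliers and the slack require high-precision arithmetic, and we make no claim of a practical advantage over abstraction. It remains open whether a robustly complete convex formulation can have constants of moderate size.

## References

1. V. Murali, M. A. Oumer, M. Zamani. Control closure certificates. arXiv:2508.03947, 2025.
2. V. Murali, A. Trivedi, M. Zamani. Closure certificates. HSCC, 2024.
3. A. Podelski, A. Rybalchenko. Transition invariants. LICS, 2004.
4. M. A. Oumer, V. Murali, M. Zamani. Interpolation-inspired closure certificates. arXiv:2602.12436, 2026.
5. M. A. Oumer, V. Murali, M. Zamani. Vector certificates for ω-regular specifications. arXiv:2603.00379, 2026.
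6. R. Dimitrova, R. Majumdar. Deductive control synthesis for alternating-time logics. EMSOFT, 2014.
7. K. Chatterjee et al. Sound and complete witnesses for template-based verification of LTL properties on polynomial programs. FM, 2024.
8. K. Chatterjee et al. Automated approach for solving infinite-state polynomial reachability games. arXiv:2605.10169, 2026.
9. A. Abate, M. Giacobbe, S. Ichtchenko, D. Roy. Complete ω-regular supermartingale certificates. arXiv:2605.21134, 2026.
10. B. Xue. Necessary and sufficient Lyapunov-like conditions for reach-avoid verification of controlled deterministic discrete-time systems. arXiv:2611.41033, 2026.
11. B. Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973, 2026.
12. S. Prajna, P. A. Parrilo, A. Rantzer. Nonlinear control synthesis by convex optimization. IEEE Trans. Automat. Control 49, 2004.
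13. T. Wu et al. Controlled reach-avoid set computation for discrete-time polynomial systems via convex optimization. IEEE Trans. Automat. Control, 2026.
14. J. Liu. Robust abstractions for control synthesis: completeness via robustness for linear-time properties. HSCC, 2017.
15. Y. Li, Z. Sun, J. Liu. A specification-guided framework for temporal logic control of nonlinear systems. arXiv:2104.01385, 2021.
16. M. Jurdziński. Deciding the winner in parity games is in UP ∩ co-UP. Inform. Process. Lett. 68, 1998.
17. S. Schewe. From parity and payoff games to linear programming. MFCS, 2009.
18. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. Theoret. Comput. Sci. 200, 1998.
19. L. Baldi, B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. Math. Program. 200, 2023.
20. M. Jurdziński, R. Lazić. Succinct progress measures for solving parity games. LICS, 2017.
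21. W. Czerwiński et al. Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games. SODA, 2019.

## A Proof of Lemma 1

Note that $f(\pm1,u)=\pm u$. Taking $x_0=z=z'=-1$ in (3) gives $\mathcal T(-1,-1)<0$.

Suppose $\tau_1<1$, and let $\alpha=\min_{x=\pm1}\mathcal T(x,-1)$. Average (2) over $U_d$ with weights proportional to $\mu_t$, and use (1). This gives $\mathcal T(x,-1)\ge\tau_1\alpha$ for $x=\pm1$. Hence $\alpha\ge\tau_1\alpha$, so $\alpha\ge0$, a contradiction.

Suppose $\tau_1\ge1$. Condition (2) with $x=y=u=1$ gives $\mathcal T(1,1)\le0$. Condition (1) at $x=-1$ forces $-1\in U_d$ and $\mathcal T(-1,1)\ge0$. Condition (1) at $x=1$ then gives $\mathcal T(1,-1)\ge0$. Finally, (2) with $x=y=u=-1$ gives
$$\mathcal T(-1,-1)\ge\tau_1\mathcal T(1,-1)+\tau_2\mathcal T(-1,1)\ge0,$$
again a contradiction. ∎

## B Proof of Lemma 4

Let $S=2R+1$, let $T_j$ be the Chebyshev polynomial of degree $j$, and put
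$$\varphi(t)=T_j\Big(1+\frac{r^2-t^2}{2S^2}\Big)^2,\qquad I=\int_{-r}^r\varphi(t)\,dt .$$
For $r\le|t|\le S$ we have $0\le\varphi(t)\le1$. Using $T_j(1+a)\ge\frac12(1+\sqrt{2a})^j$ for $a\ge0$ on the interval $|t|\le r/2$, we get $I\ge\frac r4(1+\frac r{2S})^{2j}$. Define
$$P(y)=I^{-n}\int_{[-R-1,R+1]^n}g(z)\prod_{i=1}^n\varphi(y_i-z_i)\,dz .$$
This is a polynomial of degree at most $4jn$.

Let $y\in[-R,R]^n$. The contribution of the region $|z-y|\le r$ is a weighted average of $g$ over that region. The remaining contribution lies between $0$ and $2((1+2S/I)^n-1)$. It is at most $\zeta$ for some $j=O(r^{-1}\log(1/(r\zeta)))$. ∎

## C The Counter Conditions of [1]

We use the notation of [1, Definitions 8 and 9]. Fix $j_{\max}\ge1$ and let $J=j_{\max}+2$. Take states $0,\dots,J$, a single input, $f(x)=\min(x+1,J)$, $\mathcal X_0=\{0\}$, $\mathcal X_{INF}=\{0,\dots,J-1\}$ and $\mathcal X_{VF}=\emptyset$.

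Set $\mathcal T_{j,\ell}(x,y)=0$ if some nonempty path from $x$ to $y$ visits $\mathcal X_{INF}$ exactly $\ell-j$ times before its last state. Set also $\mathcal T_{0,j_{\max}}(0,j_{\max}+1)=0$. Let all other values be $-1$.

The one-step and closure conditions hold, because the added pair starts at a state with no predecessor. The added pair supplies the required implication from $\mathcal T_{0,j_{\max}+1}$ to $\mathcal T_{0,j_{\max}}$. The ranking conditions are vacuous, because $\mathcal T_{0,j}(0,J)<0$ for all $j\le j_{\max}$. Nevertheless, $\mathcal X_{INF}$ is visited only finitely often. The closure conditions extend paths backward, whereas the induction beyond $j_{\max}$ needs to extend them forward.
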